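# A Direct Proof of the Wiener Phase Test for Undirected Consensus Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— In this article, we give an elementary proof of the theorem of Talukdar, Deka, Attree, Materassi and Salapaka that the phase of multivariate Wiener filters identifies every spurious link in an undirected consensus network. Each update equation that contains the state of an agent can be solved for that state, which gives an estimate of it. One application of the Cauchy–Schwarz inequality shows that the Wiener estimate is an average of these estimates with positive weights. The support and the phase of the filters are then read from the update equations. The proof needs neither the Wiener–Hopf equations, nor block matrix inversion, nor the inverse power spectral density. It holds for arbitrary graphs, asymmetric weights and colored noise.

## I. INTRODUCTION

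Agents running a noisy consensus protocol produce time series from which an observer may try to learn who communicates with whom. One approach is to estimate each time series from all the others and to place a link wherever the optimal filter is nonzero. This also links agents that merely share a neighbor. It is shown in [1] that the filters of these spurious links have phase $\pi$ at every frequency, whereas those of true links do not, except under a special relation among the parameters. The same criterion was proposed for power grids in [2].

The proof in [1] quotes from [3] both the support of the Wiener filter and its decomposition into child, parent and spouse terms. The extended version [4] writes out the substitutions, but rests on the same quoted results. The simplest earlier proof known to us is outlined in [5, after Lemma 2.1], and its matrix computation appears in [6, Theorem 3.1]. It goes through the inverse power spectral density $K=\Phi_X^{-1}$ of the states (see also [7]) and has three steps:

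1. The Wiener filter is characterized by the matrix Wiener–Hopf equations.
2. Their solution is identified as $W_{ji}=-K_{ji}/K_{jj}$, a block inversion identity.
3. The model $X=HX+E$ is used to factor $K=(I-H)^*\Phi_E^{-1}(I-H)$, and the product is expanded entry by entry.

In this article, these three matrix steps are replaced by one scalar inequality. We write the estimation error as a combination of the update equations and optimize over the multipliers. Since the noises are uncorrelated, the cost is a weighted sum of squares under a single linear constraint. The Cauchy–Schwarz inequality then gives existence, uniqueness and the formula for the filter together. It also explains the phase: a spurious filter is an average of negative constants and zeros, and the noise affects only the averaging weights.

The minimization itself is classical. It is inverse variance weighting in least squares [8], and it also underlies Capon's minimum variance filter [9]. Pooling the evidence from the parents and children of a node is familiar from Gaussian belief networks [10]. The filter formula and the phase test are due to [1]–[4]. Our contribution is their derivation by this route.

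Sections II and III fix the notation and the model. Section IV derives the Wiener filter, and Section V deduces the phase test and exact recovery. Section VI gives two examples, followed by conclusions in Section VII.

## II. PRELIMINARIES

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph without self loops on $\mathcal V=\{1,\dots,m\}$.

*Definition 1 (Neighbors):* $\mathcal N_j$ is the set of nodes adjacent to $j$, and $\overline{\mathcal N}_j:=\mathcal N_j\cup\{j\}$.

*Definition 2 (Two Hop Neighbors):* Distinct nodes $i,j$ are two hop neighbors if $\mathcal N_i\cap\mathcal N_j\neq\emptyset$. They are *strict* two hop neighbors if, in addition, $i\notin\mathcal N_j$.

We write $z=e^{\hat j\omega}$, where $\hat j=\sqrt{-1}$ and $\omega\in[-\pi,\pi]$, and use $^*$ for the conjugate transpose. The phases $\pi$ and $-\pi$ are identified. A *filter* is a bounded measurable function $h(\omega)$ with $h(-\omega)=h(\omega)^*$. It need not be causal.

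Only the basic rules of linear filtering are used [11, Ch. I]. Let $X$ be a zero mean, jointly wide sense stationary (JWSS) vector process with power spectral density (PSD) $\Phi_X$, and let $U$ be a matrix of filters. Then the output $UX$ lies in the closed linear span of its inputs and has PSD $U\Phi_XU^*$. The variance of a scalar process is the average of its PSD over $[-\pi,\pi]$.

*Definition 3 (Wiener Filter):* The Wiener filter of node $j$ is a family of filters $(W_{ji})_{i\ne j}$ that minimizes the variance of $x_j-\sum_{i\neq j}W_{ji}x_i$.

Filter outputs include all finite linear combinations of samples, so they are dense in the closed span of $\{x_i(t):i\ne j,\ t\in\mathbb Z\}$. A minimizer in Definition 3 therefore gives the unique closest point to $x_j(t)$ in that span, which is the Wiener estimate considered in [1].

## III. CONSENSUS DYNAMICS

We use the model of [1]. The deviations $X=[x_1,\dots,x_m]^T$ of the agent states from their means satisfy

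$$X(t+1)=AX(t)+P(t),\qquad P=[p_1,\dots,p_m]^T. \tag{1}$$

Here $0<a_{kk}<1$. For $i\ne k$, we have $a_{ki}>0$ if $i\in\mathcal N_k$ and $a_{ki}=0$ otherwise. The matrix $A$ need not be symmetric.

As in [1], $X$ is taken to be JWSS with a PSD (the Appendix discusses this assumption). The noise processes $p_k$ are mutually uncorrelated, and their PSDs $\phi_k$ are positive almost everywhere. A PSD is defined only up to a null set, so we take each $\phi_k$ to be even, finite and positive at every frequency.

Put $B:=zI-A$ and $S_k:=z-a_{kk}$, so that $B_{kk}=S_k$ and $B_{ki}=-a_{ki}$ for $i\ne k$. Equation (1) says that $P=BX$. Hence

$$B\Phi_XB^*=\operatorname{diag}(\phi_1,\dots,\phi_m)\quad\text{almost everywhere.} \tag{2}$$

Two properties of $B$ are needed.

- The rows of $B$ form a basis of $\mathbb C^m$, except at the finitely many frequencies where $z$ is an eigenvalue of $A$.
- $B_{kj}=0$ for $k\notin\overline{\mathcal N}_j$. For $k\in\overline{\mathcal N}_j$, $|B_{kj}|$ is bounded away from zero, since $a_{kj}>0$ and $|S_j|\ge1-a_{jj}$.

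## IV. WIENER FILTERING BY AVERAGING

Fix a node $j$. Its state occurs in the $k$-th equation of $P=BX$ exactly when $k\in\overline{\mathcal N}_j$. Solving that equation for $x_j$ gives

$$x_j=-\sum_{i\ne j}\frac{B_{ki}}{B_{kj}}\,x_i+\frac{p_k}{B_{kj}}.$$

Dropping the last term leaves an estimate of $x_j$ whose error has PSD $\phi_k/|B_{kj}|^2$. We weight these estimates in inverse proportion to their error PSDs:

$$\lambda_k:=\frac{|B_{kj}|^2}{\phi_kD_j},\qquad D_j:=\sum_{l\in\overline{\mathcal N}_j}\frac{|B_{lj}|^2}{\phi_l}. \tag{3}$$

At every frequency, the weights $\lambda_k$, $k\in\overline{\mathcal N}_j$, are positive and sum to one. The next result shows that this average is optimal.

*Theorem 4.1:* The Wiener filter of node $j$ exists, is unique up to a null set of frequencies, and is given by

$$W_{ji}=-\sum_{k\in\overline{\mathcal N}_j}\lambda_k\,\frac{B_{ki}}{B_{kj}}. \tag{4}$$

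*Proof:* The error of any family of filters $(w_i)_{i\ne j}$ is $uX$, where $u$ is the row vector with $u_j=1$ and $u_i=-w_i$. Fix a frequency at which (2) holds and the rows of $B$ form a basis, and write $u=cB$. By (2), the error PSD is

$$u\Phi_Xu^*=\sum_k|c_k|^2\phi_k .$$

The only constraint on $c$ is $u_j=\sum_kc_kB_{kj}=1$. The Cauchy–Schwarz inequality gives

$$1=\Big|\sum_kc_kB_{kj}\Big|^2\le D_j\sum_k|c_k|^2\phi_k,$$

with equality if and only if $c_k=B_{kj}^*/(\phi_kD_j)$ for all $k$. For this $c$, the value $w_i=-\sum_kc_kB_{ki}$ is (4).

The functions (4) are filters, because the ratios $B_{ki}/B_{kj}$ are filters and the weights are even and lie in $[0,1]$. They uniquely minimize the error PSD at almost every frequency, so they uniquely minimize its average. ∎

From now on, $W_{ji}$ denotes the function (4), which is defined at every frequency. It is continuous when the noise spectra are continuous and positive.

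*Remark 1:* The argument does not depend on the existence of $\Phi_X^{-1}$. If some agents outside $\overline{\mathcal N}_j$ are noise free, then $\Phi_X$ is singular almost everywhere. The same inequality, summed over $\overline{\mathcal N}_j$, still shows that (4) is optimal. Only uniqueness of the filters is lost.

## V. PRUNING SPURIOUS LINKS

The term $k$ in (4) vanishes unless the equation of agent $k$ contains both $x_i$ and $x_j$. Separating $k=j$, $k=i$ and the common neighbors gives

$$W_{ji}=\underbrace{\lambda_j\frac{a_{ji}}{S_j}+\lambda_i\frac{S_i}{a_{ij}}}_{\text{present only if } i\in\mathcal N_j}\;-\sum_{k\in\mathcal N_i\cap\mathcal N_j}\lambda_k\frac{a_{ki}}{a_{kj}}. \tag{5}$$

With the weights (3) written out, this reads

$$D_jW_{ji}=\frac{a_{ji}S_j^*}{\phi_j}+\frac{a_{ij}S_i}{\phi_i}-\sum_{k\in\mathcal N_i\cap\mathcal N_j}\frac{a_{ki}a_{kj}}{\phi_k}, \tag{6}$$

which is Theorem 5.1 of [1]. The main theorem now follows by inspection.

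*Theorem 5.1 (Phase Test):* Let $i$ and $j$ be distinct nodes.

(a) If they are neither neighbors nor two hop neighbors, then $W_{ji}=0$.

(b) If they are strict two hop neighbors, then $W_{ji}$ is real and negative, and so has phase $\pi$, at every frequency.

(c) If they are neighbors but not two hop neighbors, then $W_{ji}$ has phase $0$ at $\omega=0$. Moreover, $\operatorname{Re}W_{ji}>0$ on the whole interval where $\cos\omega>\max(a_{ii},a_{jj})$.

(d) If they are neighbors, then $W_{ji}$ has phase $\pi$ at $\omega$ if and only if

$$\operatorname{Im}\Big(\frac{a_{ji}S_j^*}{\phi_j}+\frac{a_{ij}S_i}{\phi_i}\Big)=\Big(\frac{a_{ij}}{\phi_i}-\frac{a_{ji}}{\phi_j}\Big)\sin\omega=0 \tag{7}$$

and

$$\frac{a_{ji}(\cos\omega-a_{jj})}{\phi_j}+\frac{a_{ij}(\cos\omega-a_{ii})}{\phi_i}<\sum_{k\in\mathcal N_i\cap\mathcal N_j}\frac{a_{ki}a_{kj}}{\phi_k}. \tag{8}$$

*Proof:* In (a), equation (5) has no terms. In (b), only the sum remains, and it is a nonempty sum of positive numbers preceded by a minus sign. In (c), only the first two terms remain. The numbers $S_i$ and $1/S_j$ are positive at $\omega=0$ and have positive real part on the stated interval. For (d), take imaginary and real parts in (6) and use $D_j>0$. ∎

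*Remark 2:* Part (a), together with Theorem 4.1 above, is Theorem 4.1 of [1]. Part (b) is its Theorem 5.2, and parts (c) and (d) give its Theorem 5.3. The second item of that theorem is printed with "if", but the argument in [1] proves and uses the necessity of (7). Condition (7) alone is not sufficient, as Section VI shows. The two-condition equivalence appears in [4, Theorem 4].

*Learning Algorithm*

Like the theorems of [1], our guarantee concerns the exact Wiener filters. Given these, the algorithm of [1] retains the pair $\{i,j\}$ unless $W_{ji}$ vanishes almost everywhere or has phase $\pi$ almost everywhere. The order of the pair does not matter, since (6) gives $D_jW_{ji}=(D_iW_{ij})^*$. Let $\bar{\mathcal E}$ be the set of retained pairs.

*Corollary 5.2 (Exact Recovery):* We always have $\bar{\mathcal E}\subseteq\mathcal E$. An edge $\{i,j\}$ can be missing from $\bar{\mathcal E}$ only if it lies in a triangle and

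$$a_{ij}\,\phi_j=a_{ji}\,\phi_i\quad\text{almost everywhere.} \tag{9}$$

In particular, for any given graph and noise spectra, $\bar{\mathcal E}=\mathcal E$ for all admissible weights outside a finite union of hyperplanes.

*Proof:* Parts (a) and (b) discard every non-edge. Part (c) retains every edge that lies in no triangle. The filter of a discarded edge is real almost everywhere, so (6) gives (7) almost everywhere, and hence (9). For given spectra, (9) is either impossible or fixes the ratio $a_{ij}/a_{ji}$. ∎

This is the exact recovery statement of [1], with the cases called pathological there confined to (9).

## VI. EXAMPLES

*A path.* For the graph $1-2-3$, the state $x_1$ occurs in the equations of agents 1 and 2. Its Wiener estimate is therefore

$$\hat x_1=\lambda_1\,\frac{a_{12}x_2}{S_1}+\lambda_2\,\frac{S_2x_2-a_{23}x_3}{a_{21}}.$$

Agent 2 receives a positive combination of $x_1$ and $x_3$, so $x_3$ must be subtracted to isolate $x_1$. This produces the spurious filter $W_{13}=-\lambda_2a_{23}/a_{21}$ and its phase $\pi$.

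*A triangle.* Let $m=3$ and $\phi_k\equiv1$. Let all entries of $A$ equal $1/4$, except that $a_{12}=a_{21}=\varepsilon\in(0,1/4]$. The row sums are at most $3/4$, so (1) has a stationary solution. Condition (7) holds at every frequency, and (6) gives

$$D_1W_{12}=\varepsilon\Big(2\cos\omega-\frac12\Big)-\frac1{16}.$$

For $\varepsilon=1/4$ this is positive near $\omega=0$, so (7) does not imply phase $\pi$. For $\varepsilon<1/24$ it is negative at every frequency, and the true edge $\{1,2\}$ is pruned. Thus the exception in Corollary 5.2 is a property of the algorithm and cannot be dropped.

## VII. CONCLUSION

The Wiener estimate of an agent's state is a weighted average of the estimates supplied by its own update equation and those of its neighbors. This follows from one application of the Cauchy–Schwarz inequality. The locality of the filter, its explicit formula, the phase test and exact recovery of the topology are all direct consequences.

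## VIII. APPENDIX: STATIONARITY IN AVERAGE CONSENSUS

This appendix is not used in the proofs above. Equation (1) has a stationary solution whenever $A$ has spectral radius less than one. If $A$ is doubly stochastic and the noise is white, however, the average of the states is a random walk, so the stationarity assumption of [1] fails. The results then apply to the increments of the states.

Indeed, let $A$ be stochastic and $\mathcal G$ connected. Since the diagonal of $A$ is positive, $A^n$ converges geometrically by the Perron–Frobenius theorem. Hence $(A-I)A^n\to0$ geometrically. The increment $X(t+1)-X(t)$ therefore differs from the JWSS process

$$Y(t)=P(t)+\sum_{n\ge0}(A-I)A^nP(t-1-n)$$

by a transient that tends to zero in mean square. Substitution gives $Y(t+1)=AY(t)+P(t+1)-P(t)$. This is (1) with noise spectra $|z-1|^2\phi_k$. The common factor $|z-1|^2$ cancels in the weights (3), so the Wiener filters of $Y$ are again given by (4).
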